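\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\rb}{\mathbf{r}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ep}{\epsilon}
\newcommand{\PX}{\mathcal{P}_X}
\newcommand{\PY}{\mathcal{P}_Y}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\toD}{\overset{\mathrm{D}}{\to}}
\newcommand{\toP}{\overset{\mathrm{P}}{\to}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Distribution-Free Normal Approximation for\\
Estimators of R\'enyi Entropy Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi entropy functionals of integer order $r$ can be estimated by counting
$r$-tuples of $\ep$-close observations. Limit theorems for these counts usually
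assume bounded or suitably integrable densities. We show that for one sample
such assumptions can be dropped. For every distribution in $R^d$ and every
radius, the Kolmogorov distance from the standardized count to the normal law is
at most $C(\sigma^{-1/(2r-1)}+m/(n\sigma))$, where $m$ and $\sigma^2$ are the mean
and variance of the count and $C$ depends only on $d$ and $r$. The same bound holds
after studentization. Both terms are sharp, and unless almost all tuples are
close, their convergence to zero is also necessary for asymptotic normality. For
two samples some integrability is needed, and we find the exact exponents: $r$ for
consistency and $2r-2$ for asymptotic normality. Applications include confidence
bounds for R\'enyi entropy that hold uniformly over all densities.
\end{abstract}

\section{Introduction}

Consider two distributions $\PX$ and $\PY$ in $R^d$ and a pair $\rb=(r_1,r_2)$ of
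integers with $r_1\ge1$, $r_2\ge0$ and $r:=r_1+r_2\ge2$. If there are densities
$p_X$ and $p_Y$, the \emph{R\'enyi entropy functional} of order $\rb$ is
\[
q_\rb:=\int_{R^d}p_X(x)^{r_1}p_Y(x)^{r_2}\,dx,
\]
and for discrete distributions a sum replaces the integral. The quantity
$h_\rb:=\log(q_\rb)/(1-r)$ is the R\'enyi entropy when $r_2=0$ (R\'enyi, 1961).
For $\rb=(1,1)$ it governs the size of approximate joins in random databases
(Seleznjev and Thalheim, 2010). K\"allberg, Leonenko and Seleznjev (2011) estimate
$q_\rb$ from $n$ observations by a normalized count of $\ep$-close $r$-tuples. For
bounded densities with finitely many discontinuities, their main theorem
(Theorem~2 there) gives consistency if $n\ep^{d(1-1/r)}\to\infty$. It gives
asymptotic normality if $n\ep^d\to\infty$ and the linear terms of the statistic are
non-degenerate.

K\"allberg and Seleznjev (2012) extend the consistency statement to densities in
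$L^{2r-1}$, and to $L^r$ if $n\ep^{d(r-1)}\to\infty$. For $r=2$ and densities in
$L^3$ they prove asymptotic normality also when $n\ep^d$ stays bounded, building on
Jammalamadaka and Janson (1986). For one sample and general $r$, the count is a
subgraph count in a random geometric graph. Central limit theorems for such counts
are in Bhattacharya and Ghosh (1992) and Penrose (2003). D\"obler and Peccati (2019)
and D\"obler (2020) give rates, in smooth or Wasserstein distances, for bounded and
almost everywhere continuous densities. Lachi\`eze-Rey et al.\ (2019) give
Kolmogorov rates in the thermodynamic regime under a growth condition on ball
probabilities. For Poisson input, where the linear term cannot cancel, see Reitzner
and Schulte (2013) and Trauthwein and Yukich (2026). Exact coincidences belong to
the theory of multinomial sums (Morris, 1975).

In this paper we determine when the count is consistent and asymptotically normal.
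For one sample we prove a sharp Berry--Esseen bound that holds for every
distribution, whether discrete, singular or absolutely continuous, and depends on it
only through the mean and variance of the count. We know of no earlier bound of this
kind. For a fixed distribution and $\ep\to0$, consistency and asymptotic normality
are both equivalent to divergence of the expected count, the only exception being
uniform distributions on finite sets. For two samples we find the exact
integrability exponents. One studentization works in all these cases.

Our normal approximation uses Stein's method in the form of Chatterjee (2008) and
Lachi\`eze-Rey and Peccati (2017), with the monotonicity argument of Shao and Zhang
(2019, 2025). Perturbations are treated in the spirit of Chen and Shao (2007). The
main new steps are the variance estimates in Lemmas 1 and 3. We do not address
optimal rates for $q_\rb$ over smoothness classes, for which see, e.g., Bickel and
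Ritov (1988) and Kerkyacharian and Picard (1996).

We now fix notation. Let $Z=(Z_1,\dots,Z_n)$ be independent observations, the first
$n_1$ from $\PX$ and the other $n_2$ from $\PY$. If $r_2\ge1$, assume
$n_1,n_2\ge\max(2r,p_0n)$ for a fixed $p_0>0$. If $r_2=0$, there is one sample of
size $n=n_1\ge2r$, and we put $\PY:=\PX$. Let $X\sim\PX$ and $Y\sim\PY$ be
independent. Write $B_\ep(x)$ for the closed ball of radius $\ep\ge0$ about $x$,
$v$ for its volume, $I(\cdot)$ for an indicator, and $\Phi$ for the standard normal
distribution function.

Let $\cS$ be the family of index sets with $r_1$ elements from the first sample and
$r_2$ from the second. For $S\in\cS$ and $Z_S:=(Z_j)_{j\in S}$, put
\[
\psi_S:=\sum_{i\in S,\ i\le n_1}I\bigl(Z_j\in B_\ep(Z_i)\text{ for all }j\in S\bigr).
\]
This kernel is integer-valued and symmetric within each sample, and
\begin{equation}\label{eq:kernel}
I(\diam Z_S\le\ep)\le\psi_S\le r\,I(\diam Z_S\le2\ep).
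\end{equation}
Define
\[
W:=\sum_{S\in\cS}\psi_S,\qquad m:=\E W,\qquad \sigma^2:=\Var\,W,\qquad M:=r_1|\cS|.
\]
The estimators of K\"allberg et al.\ (2011) are $Q_\nb:=W/M$ and, for densities,
$\tilde Q_\nb:=Q_\nb/v^{r-1}$. Their means are
\[
q_{\rb,\ep}=\int\PX(B_\ep(x))^{r_1-1}\PY(B_\ep(x))^{r_2}\,\PX(dx),
\qquad \tilde q_{\rb,\ep}=q_{\rb,\ep}/v^{r-1}.
\]
We estimate $\sigma^2$ by
\[
V:=\sum_{S,S'\in\cS,\ S\cap S'\ne\emptyset}(\psi_S-\bar\psi)(\psi_{S'}-\bar\psi),
\qquad\bar\psi:=W/|\cS|.
\]
Up to a factor $1+\mathrm{O}(1/n)$, this is the unbiased variance estimator studied
by Wang and Lindsay (2014). Let $F:=(W-m)/\sigma$ and $T:=(W-m)/\sqrt V$, with
$T:=0$ if $V\le0$. The error of normal approximation is
\[
\Delta:=\sup_z\max\bigl\{|P(F\le z)-\Phi(z)|,\ |P(T\le z)-\Phi(z)|\bigr\}.
\]
Statements about $F$ and $\Delta$ presuppose $\sigma>0$. Finally, let
\begin{gather*}
\theta:=\sup_x\max\{\PX(B_{2\ep}(x)),\PY(B_{2\ep}(x))\},\qquad
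\tau:=P(|X-Y|\le2\ep)\le\theta,\\
\theta_*:=\sup_{\diam B\le\ep}\min\{\PX(B),\PY(B)\}\le\theta,
\end{gather*}
where $B$ ranges over Borel sets.

Section 2 states the results, first for arbitrary distributions and then for
densities. Section 3 gives confidence bounds, other applications, and examples of
sharpness. The proofs are collected in Section 4.

\section{Main Results}

\subsection{Arbitrary Distributions}

The basic estimate holds for one or two samples and is free of the dimension.

\begin{theorem}\label{th:general}
There is a constant $C$, depending only on $r$ and $p_0$, such that for all $\PX$,
$\PY$, $n_1$, $n_2$ and $\ep\ge0$,
\begin{equation}\label{eq:eta}
\Delta+\E|V/\sigma^2-1|\le C\eta,\qquad \eta:=\frac{(1+n\theta)^{r-1}}{\sigma}.
\end{equation}
If $\theta_*>0$, then also
\begin{equation}\label{eq:ratio}
\Delta\le C\Bigl(\frac{\theta}{\theta_*}\Bigr)^{r-1}
\Bigl(\sigma^{-1/(2r-1)}+\frac{m}{n\sigma}\Bigr).
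\end{equation}
\end{theorem}

For one sample, $\theta\le9^d\theta_*$, since $9^d$ balls of radius $\ep/2$ suffice
to cover a ball of radius $2\ep$. This leads to the central result.

\begin{theorem}\label{th:one}
Let $r_2=0$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $d$ and $r$, such that for
every distribution $\PX$, every $n$ and every $\ep\ge0$,
\begin{equation}\label{eq:main}
\Delta\le C\Bigl(\sigma^{-1/(2r-1)}+\frac{m}{n\sigma}\Bigr).
\end{equation}
If $\tau\le1/2$, then also $\Delta\le C(m^{-1/(4r-2)}+\tau^{1/2})$.
\item[(ii)] Let $\PX$ and $\ep$ depend on $n$ in any way such that
$\limsup q_{\rb,\ep}<1$. Then $F\toD N(0,1)$ if and only if $\sigma\to\infty$ and
$m/(n\sigma)\to0$.
\item[(iii)] Let $\PX$ be fixed and not uniform on a finite set, and let
$\ep\to0$. Then the following are equivalent:
\[
m\to\infty;\qquad W/m\toP1;\qquad F\toD N(0,1);\qquad\Delta\to0.
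\]
If $\PX$ has an atom, they all hold, and $\Delta=\mathrm{O}(n^{-1/2})$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} Examples 1 and 2 below show that each term in
\eqref{eq:main} is attained up to a constant while the other is negligible.
Example 2 also shows that the exception in (iii) is needed.

\subsection{Continuous Distributions}

Now let $\PX$ and $\PY$ be fixed and have densities, and let $0<\ep\to0$. The
relevant condition on the radius is
\begin{equation}\label{eq:radius}
n^r\ep^{d(r-1)}\to\infty.
\end{equation}
When $n_1/n\to p$, put
\[
\kappa:=\frac{r_1^2}{p}\Var\bigl(p_X(X)^{r_1-1}p_Y(X)^{r_2}\bigr)
+\frac{r_2^2}{1-p}\Var\bigl(p_X(Y)^{r_1}p_Y(Y)^{r_2-1}\bigr),
\]
the second term being absent if $r_2=0$.

\begin{theorem}\label{th:dens}
In (i)--(iii), let $p_X,p_Y\in L^r$ and $q_\rb>0$.
\begin{itemize}
\item[(i)] $\tilde Q_\nb\toP q_\rb$ if and only if \eqref{eq:radius} holds.
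\item[(ii)] Suppose that $r_2=0$ or that $p_X,p_Y\in L^{2r-2}$. Then
$F\toD N(0,1)$ if and only if \eqref{eq:radius} holds, and in that case
$\Delta\to0$.
\item[(iii)] If $p_X,p_Y\in L^{2r-1}$, $n_1/n\to p$ and $n\ep^d\to\infty$, then
$\sqrt n(\tilde Q_\nb-\tilde q_{\rb,\ep})\toD N(0,\kappa)$.
\item[(iv)] Let $r_2\ge1$. For every $1<a<r$ there are densities in $L^a$ with
$0<q_\rb<\infty$, and radii satisfying \eqref{eq:radius}, for which $\tilde Q_\nb$
is inconsistent. For every $1<a<2r-2$ there are such densities and radii for which
no centering and scaling makes $\tilde Q_\nb$ asymptotically normal.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} Parts (i) and (iii) contain the consistency and normality
assertions of K\"allberg et al.\ (2011) for $q_\rb>0$. For bounded densities, as
assumed there, the proof also gives $\Delta=\mathrm{O}(m^{-1/2}+\ep^{d/2})$, and
$\Delta=\mathrm{O}(m^{-1/2}+n^{-1/2})$ if $\kappa>0$.

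\section{Applications and Examples}

\subsection{Confidence Bounds for R\'enyi Entropy}

Since \eqref{eq:main} involves only $m$ and $\sigma$, a small extra margin makes
the normal confidence bounds valid for all distributions at once. Put
$V_+:=\max(V,0)$.

\begin{theorem}\label{th:conf}
(i) Let $r_2=0$, $z>0$ and $\ell\ge1$. For every $\PX$, $n$ and $\ep\ge0$, and for
either sign,
\[
P\bigl\{\pm(W-m)>z\sqrt{V_+}+\ell(1+m/n)\bigr\}\le1-\Phi(z)+C\ell^{-1/(2r-1)},
\]
where $C$ depends only on $d$, $r$ and $z$. Consequently, for every density and
every $\ep>0$,
\[
P\Bigl\{q_\rb\ge\frac{W-z\sqrt{V_+}-\ell}{(1+\ell/n)Mv^{r-1}}\Bigr\}
\ge\Phi(z)-C\ell^{-1/(2r-1)}.
\]
(ii) Let $r_2\ge0$ and $q_\rb>0$, and let $p_X,p_Y$ be bounded and H\"older of
order $\alpha\in(0,2]$. If \eqref{eq:radius} holds and
$n^r\ep^{d(r-1)+2\alpha}\to0$, then
$H_\nb:=\log(\max(\tilde Q_\nb,1/n))/(1-r)$ satisfies
\[
(1-r)\,W V^{-1/2}(H_\nb-h_\rb)\toD N(0,1).
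\]
\end{theorem}

With $\ell\to\infty$ slowly, (i) gives an upper confidence bound for the R\'enyi
entropy whose asymptotic level is guaranteed uniformly over all densities and
radii. On the necessarily one-sided nature of such inference, see Donoho (1988).
Part (ii) gives two-sided intervals for all $\alpha$, $d$ and $r$. The corresponding
result of K\"allberg et al.\ (2011) needs $\alpha>d/2$, and hence $d\le3$; that of
K\"allberg and Seleznjev (2012) needs $r=2$.

\subsection{Approximate Joins and Geometric Graphs}

For $\rb=(1,1)$, $W$ is the size of the $\ep$-join of two random tables. By
Theorem \ref{th:dens}, it is asymptotically normal for all square-integrable
densities with $q_{1,1}>0$ as soon as its mean diverges.

Next, connect the $\ep$-close points of one sample and fix a connected graph with
$r$ vertices. Let $\psi_S$ count its copies, not necessarily induced, with vertex
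set $S$. Then \eqref{eq:kernel} holds with $r!$ and $r\ep$ in place of $r$ and
$2\ep$. The proofs of Theorem \ref{th:general} and Theorem \ref{th:one}(i), (iii)
use only this, the symmetry and integrality of the kernel, and its constancy on
tuples of equal points. So these results hold for all such subgraph counts, with
$r\ep$ in the definitions of $\theta$ and $\tau$.

\subsection{Examples}

In all three examples $r_2=0$.

\medskip\noindent\textbf{Example 1.} Let $\ep=0$, and let $\PX$ have a single atom,
of mass $\lambda/n$ with $\lambda\ge1$. Then $W=r\binom Nr$ with $N$ binomial. As
$n\to\infty$, $N$ converges with all moments to a Poisson variable with mean
$\lambda$. Hence $m/(n\sigma)\to0$, the limit of $\sigma^2$ is of order
$\lambda^{2r-1}$, and $W$ has an atom of mass at least $c\lambda^{-1/2}$. Thus
$\Delta\ge c'\sigma^{-1/(2r-1)}$ for large $n$, with $c'>0$ independent of
$\lambda$. To obtain the same with densities, take $\ep=1$, spread the atom over a
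ball of diameter $1$, and spread the remaining mass over a sufficiently large
distant cube.

\medskip\noindent\textbf{Example 2.} Let $\ep=0$, and let $\PX$ be uniform on
$k\ge2$ points. The linear term of $Q_\nb$ vanishes. The second-order kernel
$k^{2-r}(I(x=y)-1/k)$ has the non-zero eigenvalue $k^{1-r}$ with multiplicity
$k-1$. By the limit theorem for degenerate $U$-statistics (Lee, 1990, Ch.~3), $F$
converges to a standardized $\chi^2_{k-1}$ variable, $\sigma\to\infty$, and
$m/(n\sigma)\to\binom r2^{-1}(2k-2)^{-1/2}$. By the Edgeworth expansion, the
distance of this limit law from $\Phi$ is of exact order $k^{-1/2}$.

\medskip\noindent\textbf{Example 3.} Let $p_X(x)=x^{-3/4}/4$ on $(0,1)$ and $r=2$.
Here $q_\rb=\infty$, so $p_X(X)$ does not even have a mean. Since $q_{\rb,\ep}$ is
of order $\ep^{1/2}$, the count is nevertheless asymptotically normal exactly when
$n\ep^{1/4}\to\infty$.

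\section{Proofs}

Up to the end of the proof of Theorem \ref{th:general}, the positive constants $c$,
$C$ and those implied by $\asymp$ depend only on $r$ and $p_0$. Afterwards they may
depend on $d$ and, in asymptotic arguments, on the distributions or sequences under
consideration.

For $A\subset S\in\cS$, let $\psi_A:=\E(\psi_S\mid Z_A)$. By symmetry this does not
depend on $S$, and $\Cov(\psi_S,\psi_{S'})=\Var\,\psi_{S\cap S'}\ge0$. Counting the
pairs $(S,S')$ by the type of their intersection gives, for any fixed $S\in\cS$,
\begin{equation}\label{eq:var}
\sigma^2\asymp\sum_{\emptyset\ne A\subset S}n^{2r-|A|}\Var\,\psi_A,
\qquad m\asymp n^r\E\psi_S.
\end{equation}

\begin{lemma}\label{lm:var}
Let $m>0$. Then
\begin{itemize}
\item[(a)] $c(n\theta_*)^r\le m\le Cn(n\theta)^{r-1}$ and
$\sigma^2\le Cm(1+n\theta)^{r-1}$;
\item[(b)] if $\tau\le1/2$, then $\sigma^2\ge c\,(m+m^2/(n^2\tau))$;
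\item[(c)] $(n\theta_*)^{r-1}\le C(\sigma^{(2r-2)/(2r-1)}+m/n)$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} Put $\beta:=\theta_*/2$, and choose $B$ with
$\diam B\le\ep$ and $\PX(B),\PY(B)\ge\beta$.

(a) By \eqref{eq:kernel}, $\E\psi_S\ge\beta^r$ and $\psi_A\le r\theta^{r-|A|}$ for
$A\ne\emptyset$. Hence $\E\psi_S\le r\theta^{r-1}$ and
$\E\psi_A^2\le r\theta^{r-|A|}\E\psi_S$. Now use \eqref{eq:var}.

(b) Let $A\subset S$ consist of one index from each sample, or of two indices if
$r_2=0$. For $A'\in\{A,S\}$, the variable $\psi_{A'}$ vanishes outside an event of
probability $\tau$. The Cauchy--Schwarz inequality gives
$(\E\psi_S)^2\le\tau\E\psi_{A'}^2$, so $\Var\,\psi_{A'}\ge\E\psi_{A'}^2/2$. Insert
$\E\psi_A^2\ge(\E\psi_S)^2/\tau$ and $\E\psi_S^2\ge\E\psi_S$ in \eqref{eq:var}.

(c) On $\{Z_1\in B\}$ we have $\psi_{\{1\}}\ge\beta^{r-1}$. If
$\E\psi_S\ge\beta^{r-1}/2$, then $(n\beta)^{r-1}\le Cm/n$. Otherwise
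$\Var\,\psi_{\{1\}}\ge\beta^{2r-1}/4$, and \eqref{eq:var} gives
$(n\beta)^{2r-1}\le C\sigma^2$. \eop

Assume $\sigma>0$, and let $Z^{(1)}=Z$, $Z^{(2)}$, $Z^{(3)}$, $Z^{(4)}$ be
independent copies of $Z$. Define
\[
w_S:=\frac1\sigma\Bigl(\E\psi_S+\sum_{s\in\{1,2,3,4\}^S}
\psi_S\bigl((Z_i^{(s_i)})_{i\in S}\bigr)\Bigr),\qquad
R_A:=\sum_{S\in\cS,\ S\supset A}w_S,\qquad R_i:=R_{\{i\}}.
\]
From now on, sums over $A$ run over the non-empty subsets of $\{1,\dots,n\}$. Since
every $S$ has $r$ elements,
\begin{equation}\label{eq:count}
\sum_AR_{A\cup\{j\}}\le2^rR_j,\qquad\sum_jR_{A\cup\{j\}}=rR_A,\qquad
\sum_{A\ni i}R_A\le2^rR_i.
\end{equation}

\begin{lemma}\label{lm:tail}
For some $K$ depending only on $r$, $\ \sum_i\E R_i^4I(R_i>K\eta)\le C\eta^2$.
\end{lemma}

\noindent\textit{Proof:} Let $D_i:=\sum_{S\ni i}\psi_S$ and
$t:=r(r+4)^{r-1}(1+n\theta)^{r-1}$. We first show that
\begin{equation}\label{eq:degree}
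\sum_i\E D_i^4I(D_i>t)\le C\sigma^2.
\end{equation}
If $\theta>1/2$, then $D_i\le rn^{r-1}\le t$ and there is nothing to prove. Let
$\theta\le1/2$. Fix $S\ni i$, and let $N$ be the number of $j\notin S$ with
$Z_j\in B_{2\ep}(Z_i)$. Then $\E(e^N\mid Z_S)\le e^{2n\theta}$ and
$D_i\le r(r+N)^{r-1}$. In particular, $D_i>t$ implies $N\ge4n\theta$. Therefore
\[
\E\bigl(D_i^3I(D_i>t)\mid Z_S\bigr)\le C\,\E\bigl(e^{N/2}I(N\ge4n\theta)\mid Z_S\bigr)
\le Ce^{-2n\theta}\E(e^N\mid Z_S)\le C.
\]
Multiply by $\psi_S$, take expectations, and sum over $S\ni i$ and over $i$. The
left side of \eqref{eq:degree} is then at most $Cm$, and $m\le C\sigma^2$ by
Lemma \ref{lm:var}(b).

For every $s\in\{1,2,3,4\}^n$, the vector $(Z_i^{(s_i)})_{i\le n}$ is distributed as
$Z$. Hence, with $k:=4^r+1$, the variable $\sigma R_i/k$ is a convex combination of
$\E D_i$ and of variables distributed as $D_i$. By Jensen's inequality,
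$\E(\sigma R_i/k-t)_+^4\le\E(D_i-t)_+^4$. Since $x^4I(x>2t)\le16(x-t)_+^4$,
\eqref{eq:degree} gives
$\sum_i\E R_i^4I(R_i>2kt/\sigma)\le C\sigma^{-2}\le C\eta^2$. \eop

Put $\xi_j:=(Z_j^{(1)},Z_j^{(2)})$ and $\xi_j':=(Z_j^{(3)},Z_j^{(4)})$. For a
function $G$ of $\xi=(\xi_1,\dots,\xi_n)$, let $G^{(j)}$ be its value when $\xi_j'$
replaces $\xi_j$, and let $\nabla_jG:=G-G^{(j)}$. Call a family $(a_A)$ of
functions of $\xi$ \emph{admissible} if
\[
|a_A|\le R_A,\qquad|\nabla_ja_A|\le R_{A\cup\{j\}}\ \text{ for all }A,j,
\qquad\sum_A\E a_A^2\le2^{r+2}.
\]
Admissibility is preserved by taking absolute values and by deterministic changes
of sign.

\begin{lemma}\label{lm:conc}
If $(a_A)$ and $(b_A)$ are admissible and $G:=\sum_Aa_Ab_A$, then
\[
\Var\,G\le\frac12\sum_j\E(\nabla_jG)^2\le C\eta^2.
\]
\end{lemma}

\noindent\textit{Proof:} The first inequality is that of Efron and Stein. For the
second, note that $|\nabla_jG|\le\sum_AR_{A\cup\{j\}}(|a_A|+|b_A^{(j)}|)$.
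Interchanging $\xi_j$ and $\xi_j'$ leaves every $R_A$ unchanged and turns
$b_A^{(j)}$ into $b_A$. So it suffices to bound the expectation of
\[
\sum_j\Bigl(\sum_AR_{A\cup\{j\}}|a_A|\Bigr)^2\le2^r\sum_{j,A}R_jR_{A\cup\{j\}}a_A^2,
\]
where we used the Cauchy--Schwarz inequality and \eqref{eq:count}. Let $t:=K\eta$.
We split the last sum into three parts and apply \eqref{eq:count} to each.

The pairs $(j,A)$ with $\max(R_j,R_A)\le t$ contribute at most $rt^2\sum_Aa_A^2$.
For the pairs with $R_j>t$ and $R_j\ge R_A$ we have $a_A^2\le R_j^2$, so they
contribute at most $2^r\sum_jR_j^4I(R_j>t)$. The other pairs have
$R_A>\max(R_j,t)$. As $R_A\le R_i$ for $i\in A$, they contribute at most
\[
r\sum_AR_A^4I(R_A>t)\le r\sum_i\sum_{A\ni i}R_AR_i^3I(R_i>t)
\le r2^r\sum_iR_i^4I(R_i>t).
\]
Take expectations and use Lemma \ref{lm:tail}. \eop

Let $Z^i$ be $Z$ with its $i$th coordinate taken from $Z^{(2)}$, and let $Z^{[i]}$
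be $Z$ with its first $i$ coordinates taken from $Z^{(2)}$. For a function $U$ of
$Z$, write $U^i:=U(Z^i)$. Define
\[
a_i:=F-F^i,\qquad b_i:=F(Z^{[i-1]})-F(Z^{[i]}),\qquad
g_A:=\frac1\sigma\sum_{S\supset A}(\psi_S-\E\psi_S).
\]
We regard $(a_i)$ and $(b_i)$ as families that vanish unless $A$ is a singleton.

All three families are admissible. Indeed, the member with index $A$ involves only
sets $S\supset A$, and its increment $\nabla_j$ involves only sets
$S\supset A\cup\{j\}$. Each such $S$ contributes a signed sum of distinct terms of
$w_S$. This gives the pointwise bounds. Since the covariances are non-negative,
\[
\sum_A\E g_A^2=\sigma^{-2}\sum_{S,S'}(2^{|S\cap S'|}-1)\Cov(\psi_S,\psi_{S'})\le2^r.
\]
Finally, $a_i=g_{\{i\}}-g_{\{i\}}^i$ and $b_i$ is distributed as $a_i$, so
$\E b_i^2=\E a_i^2\le4\E g_{\{i\}}^2$.

\begin{lemma}\label{lm:stein}
For every bounded function $U$ of $Z$,
\[
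\sup_z|P(F+U\le z)-\Phi(z)|\le C\eta+\E|U|+3\sum_i\E|b_i(U-U^i)|.
\]
\end{lemma}

\noindent\textit{Proof:} Let $f$ be the bounded solution of
$f'(x)-xf(x)=I(x\le z)-\Phi(z)$, with $f'(z)$ defined by this equation. It is known
that $|f|$, $|f'|$ and $|xf(x)|$ are at most $1$ and that $xf(x)$ is increasing
(Chen et al., 2011, Lemma 2.3). Thus $\chi(x):=xf(x)+I(x>z)$ is increasing,
$|\chi|\le2$, and $|f'(x)-f'(y)|\le|\chi(x)-\chi(y)|$. Consequently,
\begin{equation}\label{eq:taylor}
|f(x)-f(y)-(x-y)f'(x)|\le(x-y)(\chi(x)-\chi(y)).
\end{equation}
Put $\tilde F:=F+U$ and $\tilde a_i:=\tilde F-\tilde F^i$. Interchanging $Z_i$ and
$Z_i^{(2)}$ preserves the joint law, interchanges $\tilde F$ and $\tilde F^i$, and
changes the signs of $a_i$, $\tilde a_i$ and $b_i$. Also
$F=\sum_ib_i+F(Z^{(2)})$, where the last term is centered and independent of $Z$.
Hence
\[
\E Ff(\tilde F)=\sum_i\E b_if(\tilde F)
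=\frac12\sum_i\E b_i\bigl(f(\tilde F)-f(\tilde F^i)\bigr).
\]
The same interchange gives $\E\sum_ia_ib_i=2\E F^2=2$, $\E a_i|b_i|=0$, and
\[
\E|b_i|\tilde a_i\bigl(\chi(\tilde F)-\chi(\tilde F^i)\bigr)
=2\E|b_i|\tilde a_i\chi(\tilde F).
\]
Together with \eqref{eq:taylor}, this yields
\[
|\E f'(\tilde F)-\E\tilde Ff(\tilde F)|\le\E|U|
+\E\Bigl|1-\frac12\sum_i\tilde a_ib_i\Bigr|+2\E\Bigl|\sum_i\tilde a_i|b_i|\Bigr|.
\]
Substitute $\tilde a_i=a_i+U-U^i$, and apply Lemma \ref{lm:conc} to $\sum_ia_ib_i$
and to $\sum_ia_i|b_i|$. \eop

\noindent\textit{Proof of Theorem \ref{th:general}:} The bound for $F$ is Lemma
\ref{lm:stein} with $U=0$. By inclusion and exclusion,
\[
J:=\sum_A(-1)^{|A|-1}g_A^2
=\sigma^{-2}\sum_{S\cap S'\ne\emptyset}(\psi_S-\E\psi_S)(\psi_{S'}-\E\psi_{S'}).
\]
Thus $\E J=1$. By Lemma \ref{lm:conc}, $\Var\,J$ and $\sum_i\E(J-J^i)^2$ are at most
$C\eta^2$. Every $S$ meets the same fraction $\omega\le C/n$ of the sets in $\cS$,
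and expanding $V$ gives
\[
V/\sigma^2=J-\omega F^2.
\]
Lemma \ref{lm:var}(a) shows that $\sigma^2\le Cn(1+n\theta)^{2r-2}$. Hence
$\omega\le Cn^{-1/2}\le C\eta$ and $\E|V/\sigma^2-1|\le C\eta$.

For the bound for $T$ we may assume $\eta\le1$. Let $H:=\max(J,1/2)^{-1/2}-1$. This
is a Lipschitz function of $J$ that vanishes at $J=1$, so $\E H^2$ and
$\sum_i\E(H-H^i)^2$ are at most $C\eta^2$. Let $\bar F$ be the point of
$[-\eta^{-1/2},\eta^{-1/2}]$ nearest to $F$, and put $U:=\bar FH$. Then
$\E|U|\le C\eta$ and
\[
|U-U^i|\le|a_i||H|+|\bar F^i||H-H^i|.
\]
By Lemma \ref{lm:conc}, $\E(\sum_i|a_ib_i|)^2\le C$, so
$\E|H|\sum_i|a_ib_i|\le C\eta$. With $G:=\sum_ib_i^2$, the same lemma gives
\[
\E\bar F^2G\le\E G+\eta^{-1}\E|G-\E G|\le C.
\]
Interchanging $Z_i$ and $Z_i^{(2)}$ in the $i$th term, we get
\[
\sum_i\E|b_i\bar F^i(H-H^i)|=\sum_i\E|b_i\bar F(H-H^i)|
\le(\E\bar F^2G)^{1/2}\Bigl(\sum_i\E(H-H^i)^2\Bigr)^{1/2}\le C\eta.
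\]
By Lemma \ref{lm:stein}, the distribution function of $F+U$ is within $C\eta$ of
$\Phi$.

By Chebyshev's inequality, outside an event of probability $C\eta$ we have $J>1/2$,
$|F|\le\eta^{-1/2}$ and $\omega F^2<1/2$. Then $V>0$ and $F+U=F/\sqrt J$, and
$T\le z$ is equivalent to $F+U\le z/\sqrt{1+\omega z^2}$. Moreover,
\[
\bigl|\Phi(z)-\Phi\bigl(z/\sqrt{1+\omega z^2}\bigr)\bigr|\le C\omega.
\]
For $\omega z^2\le1$ this follows from the mean value theorem, which gives the bound
$\omega|z|^3e^{-z^2/4}$. For $\omega z^2>1$ both arguments have the same sign and
modulus at least $(2\omega)^{-1/2}$. This proves \eqref{eq:eta}.

The bound \eqref{eq:ratio} is trivial if $\sigma<1$. Otherwise it follows from
\eqref{eq:eta} and Lemma \ref{lm:var}(c). \eop

\begin{lemma}\label{lm:nec}
If $W/m\toP1$ or $F\toD N(0,1)$ as $n\to\infty$, then $m\to\infty$.
\end{lemma}

\noindent\textit{Proof:} Suppose that $m\to m_0<\infty$ along a subsequence. By
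Markov's inequality, the integer-valued variable $W$ has an atom of mass bounded
away from zero. This excludes $F\toD N(0,1)$.

Suppose that $W/m\toP1$. Then $P(W=m_0)\to1$, and $m_0$ is a positive integer. When
$W=m_0$, at most $rm_0$ indices belong to sets $S$ with $\psi_S>0$. By
exchangeability, all of them lie in the first halves of the samples with probability
bounded away from zero. So the count based on the first halves is at least $m_0$
with probability at least $c$. The same holds, independently, for the second halves.
Thus $P(W\ge2m_0)\ge c^2$, a contradiction. \eop

\noindent\textit{Proof of Theorem \ref{th:one}:} (i) Combine \eqref{eq:ratio},
$\theta\le9^d\theta_*$ and Lemma \ref{lm:var}(b).

(ii) Sufficiency follows from (i). Conversely, let $F\toD N(0,1)$. By Chebyshev's
inequality, $W$ has an atom of mass at least $3/(16\sigma+4)$, so $\sigma\to\infty$.
Suppose that $m\ge cn\sigma$ along a subsequence, to which we now restrict
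attention. Write $q:=q_{\rb,\ep}$ and $\mathcal P:=\PX$.

We first find two small sets of substantial mass that are partly far from each
other. Lemma \ref{lm:var}(b) gives $\tau\ge c$. Hence $\theta_*\ge c$, and $q\ge c$
by Lemma \ref{lm:var}(a). Since $\sigma\le Cn^{r-1}$, \eqref{eq:var} gives
$\Var\,\psi_{\{1\}}\le C/n$. Also $\E\psi_{\{1\}}=rq$ and
$\psi_{\{1\}}\le r\mathcal P(B_{2\ep}(Z_1))$. Therefore the set
\[
E_0:=\{x:\mathcal P(B_{2\ep}(x))\ge q/2\}
\]
has probability tending to $1$. It contains at most $2/q$ points at mutual distances
greater than $4\ep$. So it is covered by a bounded number of disjoint Borel sets of
diameter at most $\ep$. By Jensen's inequality,
$P(|X-Y|\le\ep)\le q^{1/(r-1)}\le1-c$. Hence two of these sets, necessarily
distinct, satisfy
\[
\gamma:=P(X\in E_1,\ Y\in E_2,\ |X-Y|>\ep)\ge c.
\]

Next we move mass between these sets. Put $\mu_k:=\mathcal P(E_k)\ge\gamma$ and
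$f(x):=\mu_2I(x\in E_1)-\mu_1I(x\in E_2)$, so that $|f|\le1$ and
$\int f\,d\mathcal P=0$. Let $u(x):=\mathcal P(B_\ep(x))$ and
$\phi(x):=\int_{B_\ep(x)}f\,d\mathcal P$. For $|s|\le1$, the value of $q_{\rb,\ep}$
under the distribution $(1+sf)\,d\mathcal P$ is
\[
q(s)=\int(u+s\phi)^{r-1}(1+sf)\,d\mathcal P.
\]
This is a polynomial in $s$ with bounded coefficients. On $E_1$ we have
$\phi(x)=\mu_1\mathcal P(E_2\setminus B_\ep(x))$ and $u\ge\mu_1$. On $E_2$ we have
$\phi(x)=-\mu_2\mathcal P(E_1\setminus B_\ep(x))$. Thus $f\phi\ge0$ everywhere, and
the coefficient of $s^2$ is at least
\[
\int u^{r-2}f\phi\,d\mathcal P\ge\mu_1^{r-1}\mu_2\gamma\ge c.
\]
Fix $t>0$, put $s:=t/\sqrt n$, and let $\Lambda$ be the average of the two products
$\prod_i(1\pm sf(Z_i))$. For $n\ge t^2$ we have $\Lambda\ge0$, $\E\Lambda=1$ and
$\E\Lambda^2\le e^{t^2}$. Since $M/\sigma\ge m/\sigma\ge cn$,
\[
\liminf\E\Lambda F=\liminf\frac M\sigma\Bigl(\frac{q(s)+q(-s)}2-q(0)\Bigr)\ge ct^2,
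\]
with $c$ independent of $t$. On the other hand, $F^2$ is uniformly integrable,
because $F\toD N(0,1)$ and $\E F^2=1$. Hence $\E(F-2t)_+^2$ converges to its normal
counterpart, which is at most $e^{-2t^2}$. It follows that
\[
\limsup\E\Lambda F\le2t+e^{t^2/2}\limsup\bigl(\E(F-2t)_+^2\bigr)^{1/2}\le2t+1.
\]
For large $t$ the two estimates contradict each other.

(iii) By Lemma \ref{lm:nec}, each of the last three statements implies the first.
Let $m\to\infty$. Lemma \ref{lm:var}(a) gives $n\theta\le Cm^{1/r}$, and then
$\sigma^2/m^2\le Cm^{-1/r}$. So $W/m\toP1$. If $\PX$ has no atoms, then $\tau\to0$,
and $\Delta\to0$ by (i).

If $\PX$ has an atom, then $m\asymp n^r$. By bounded convergence,
$\Var\,\psi_{\{1\}}$ tends to $r^2\Var(\PX(\{X\})^{r-1})$. This limit is positive,
since $\PX$ is not uniform on a finite set. Thus $\sigma^2\asymp n^{2r-1}$ by
\eqref{eq:var}, and \eqref{eq:eta} gives $\Delta=\mathrm{O}(n^{-1/2})$. \eop

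\noindent\textit{Proof of Theorem \ref{th:dens}:} Let $\bar f(x)$ denote the average
of $f$ over $B_\ep(x)$. For $1\le a<\infty$, averaging is a contraction of $L^a$, and
$\bar f\to f$ in $L^a$. By H\"older's inequality,
\[
\tilde q_{\rb,\ep}=\int p_X\bar p_X^{\,r_1-1}\bar p_Y^{\,r_2}\,dx\to q_\rb,
\qquad\text{so that}\qquad m\asymp n^rv^{r-1}.
\]
Thus \eqref{eq:radius} means $m\to\infty$, and its necessity in (i) and (ii) follows
from Lemma \ref{lm:nec}. If $p_X,p_Y\in L^a$ with $1<a<\infty$, then H\"older's
inequality and the absolute continuity of the integral give
\begin{equation}\label{eq:theta}
\theta=\mathrm{o}(v^{1-1/a}).
\end{equation}

(i) With $a=r$, \eqref{eq:theta} reads $n\theta=\mathrm{o}(m^{1/r})$. Hence
$\sigma/m\to0$ by Lemma \ref{lm:var}(a).

(ii) The case $r_2=0$ is contained in Theorem \ref{th:one}(iii). In general,
$\tau\le2^dv\|p_X\|_2\|p_Y\|_2$, and Lemma \ref{lm:var}(b) gives
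\[
\sigma^2\ge c\,(m+n^{2r-2}v^{2r-3}).
\]
With $a=2r-2$, \eqref{eq:theta} reads
$(n\theta)^{2r-2}=\mathrm{o}(n^{2r-2}v^{2r-3})$. Hence $\eta\to0$, and Theorem
\ref{th:general} applies.

(iii) By (ii), it suffices to show that $n\Var\,\tilde Q_\nb\to\kappa$. We have
$\psi_{\{1\}}=v^{r-1}f_1(Z_1)$ and, if $r_2\ge1$, $\psi_{\{n\}}=v^{r-1}f_2(Z_n)$,
where
\[
f_1:=\bar p_X^{\,r_1-1}\bar p_Y^{\,r_2}
+(r_1-1)\overline{p_X\bar p_X^{\,r_1-2}\bar p_Y^{\,r_2}},\qquad
f_2:=r_1\overline{p_X\bar p_X^{\,r_1-1}\bar p_Y^{\,r_2-1}}.
\]
These functions converge to $r_1p_X^{r_1-1}p_Y^{r_2}$ and $r_1p_X^{r_1}p_Y^{r_2-1}$
in $L^{(2r-1)/(r-1)}$. By H\"older's inequality, they also converge in $L^2(\PX)$
and $L^2(\PY)$. So the pairs with $|S\cap S'|=1$ contribute $\kappa+\mathrm{o}(1)$
to $n\Var\,\tilde Q_\nb$.

If $|S\cap S'|=l\ge2$, then $\psi_S\psi_{S'}=0$ unless all $2r-l$ observations lie
within $2\ep$ of a given one indexed by $S\cap S'$. By H\"older's inequality, this
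has probability $\mathrm{O}(v^{2r-l-1})$. Such pairs therefore contribute
$\mathrm{O}((nv)^{1-l})=\mathrm{o}(1)$.

For the remark after the theorem, use $\theta=\mathrm{O}(v)$ in \eqref{eq:eta}
together with the lower bound for $\sigma^2$ in (ii). If $\kappa>0$, the limits of
$f_1$ and $f_2$ give also $\sigma^2\ge cn^{2r-1}v^{2r-2}$.

(iv) We begin with the second assertion. Choose $\gamma$ with
$1/(2r-2)<\gamma<1/a$. Take $n_1=n_2$ and $\ep=n_1^{-1/d}$, so that
\eqref{eq:radius} holds. Choose integers $N_k$, with $\ep_k:=N_k^{-1/d}$, growing so
fast that
\[
\ep_{k+1}<\ep_k/2,\qquad\sum_kN_k^{\gamma a-1}<1/4,\qquad
N_k\sum_{j>k}N_j^{\gamma-1}\to0.
\]
The $k$th \emph{cluster} consists of three balls $B_k^-$, $B_k^0$, $B_k^+$ of radius
$\ep_k/10$. Their centers lie on the first axis, at $10k-0.7\ep_k$, $10k$ and
$10k+0.7\ep_k$. Let $\PX$ spread mass $N_k^{\gamma-1}$ uniformly over $B_k^-$ and
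mass $1/N_k$ over $B_k^0$. Let $\PY$ spread mass $N_k^{\gamma-1}$ over $B_k^+$. The
remaining mass of each distribution is uniform on $[0,1]^d$. Both densities are in
$L^a$. Their product vanishes outside the cube, so $0<q_\rb<\infty$.

Let $n_1=N_k$. A cluster $j<k$ contributes nothing to $W$, because its $X$- and
$Y$-points are at least $\ep_j/2>\ep_k$ apart. With probability tending to $1$, the
clusters $j>k$ contain no observations. The contribution $W_0$ of the cube has
variance $\mathrm{O}(N_k)$, by the proof of Lemma \ref{lm:var}(a) applied to the
kernel restricted to the cube. In cluster $k$, a point of $B_k^0$ is $\ep_k$-close
to all points, while no point of $B_k^-$ is $\ep_k$-close to a point of $B_k^+$. If
$\nu_-,\nu_0,\nu_+$ are the numbers of observations in the three balls, this
cluster therefore contributes
\[
\nu_0\binom{\nu_0+\nu_--1}{r_1-1}\binom{\nu_+}{r_2}.
\]
Here $\nu_\pm/N_k^\gamma\toP1$, and $\nu_0$ converges to a Poisson variable with
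mean $1$. Since $\gamma(r-1)>1/2$, the variable
$(r_1-1)!\,r_2!\,N_k^{-\gamma(r-1)}(W-\E W_0)$ has the same Poisson limit. By the
convergence of types theorem, no affine normalization has a non-degenerate normal
limit.

For the first assertion, choose $1/r<\gamma<1/a$ instead, and move the mass of
$B_k^-$ to $B_k^0$. For $n_1=N_k$, cluster $k$ now contributes at least
$cN_k^{\gamma r}$ with probability tending to $1$, while $Mv^{r-1}\asymp N_k$. Hence
$\tilde Q_\nb\toP\infty$ along this subsequence. \eop

\noindent\textit{Proof of Theorem \ref{th:conf}:} (i) Put $\delta:=1-\Phi(z)$. If
$\sigma\le\ell\sqrt\delta(1+m/n)$, Chebyshev's inequality bounds the first
probability by $\delta$. Otherwise \eqref{eq:main} gives
$\Delta\le C\ell^{-1/(2r-1)}$. The event in question implies $\pm T>z$ or $T=0$, so
its probability is at most $\delta+3\Delta$. The second inequality follows from the
first, with the plus sign, because
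$\tilde q_{\rb,\ep}\le\|p_X\|_r\|\bar p_X\|_r^{r-1}\le q_\rb$.

(ii) By Taylor's formula and the symmetry of the ball, $\bar p_X-p_X$ and
$\bar p_Y-p_Y$ are uniformly $\mathrm{O}(\ep^\alpha)$. Hence
\[
m-Mv^{r-1}q_\rb=\mathrm{O}(m\ep^\alpha)=\mathrm{o}(\sqrt m)=\mathrm{o}(\sigma),
\]
by the assumption on $\ep$ and Lemma \ref{lm:var}(b). As in the proof of Theorem
\ref{th:dens}(ii), $\eta\to0$. So $V/\sigma^2\toP1$ and
$Mv^{r-1}(\tilde Q_\nb-q_\rb)/\sqrt V\toD N(0,1)$. Since $\tilde Q_\nb\toP q_\rb>0$,
linearizing the logarithm gives the assertion. \eop

\section*{References}
\begin{list}{}{\leftmargin=0.2in\itemindent=-0.2in\itemsep=1pt}
\item Bhattacharya, R.N., Ghosh, J.K.: A class of $U$-statistics and asymptotic
normality of the number of $k$-clusters. J.\ Multivariate Anal. \textbf{43} (1992)
300--330
\item Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives:
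sharp best order of convergence estimates. Sankhy\=a A \textbf{50} (1988) 381--393
\item Chatterjee, S.: A new method of normal approximation. Ann.\ Probab.
\textbf{36} (2008) 1584--1610
\item Chen, L.H.Y., Goldstein, L., Shao, Q.-M.: Normal Approximation by Stein's
Method. Springer (2011)
\item Chen, L.H.Y., Shao, Q.-M.: Normal approximation for nonlinear statistics using
a concentration inequality approach. Bernoulli \textbf{13} (2007) 581--599
\item D\"obler, C.: Normal approximation via non-linear exchangeable pairs.
arXiv:2008.02272 (2020)
\item D\"obler, C., Peccati, G.: Quantitative CLTs for symmetric $U$-statistics
using contractions. Electron.\ J.\ Probab. \textbf{24} (2019)
\item Donoho, D.L.: One-sided inference about functionals of a density. Ann.\
Statist. \textbf{16} (1988) 1390--1420
\item Jammalamadaka, S.R., Janson, S.: Limit theorems for a triangular scheme of
$U$-statistics with applications to inter-point distances. Ann.\ Probab. \textbf{14}
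(1986) 1347--1358
\item K\"allberg, D., Leonenko, N., Seleznjev, O.: Statistical inference for R\'enyi
entropy functionals. arXiv:1103.4977 (2011)
\item K\"allberg, D., Seleznjev, O.: Estimation of entropy-type integral
functionals. arXiv:1209.2544 (2012)
\item Kerkyacharian, G., Picard, D.: Estimating nonquadratic functionals of a
density using Haar wavelets. Ann.\ Statist. \textbf{24} (1996) 485--507
\item Lachi\`eze-Rey, R., Peccati, G.: New Berry--Esseen bounds for functionals of
binomial point processes. Ann.\ Appl.\ Probab. \textbf{27} (2017) 1992--2031
\item Lachi\`eze-Rey, R., Schulte, M., Yukich, J.E.: Normal approximation for
stabilizing functionals. Ann.\ Appl.\ Probab. \textbf{29} (2019) 931--993
\item Lee, A.J.: $U$-Statistics: Theory and Practice. Marcel Dekker (1990)
\item Morris, C.: Central limit theorems for multinomial sums. Ann.\ Statist.
\textbf{3} (1975) 165--188
\item Penrose, M.: Random Geometric Graphs. Oxford University Press (2003)
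\item Reitzner, M., Schulte, M.: Central limit theorems for $U$-statistics of
Poisson point processes. Ann.\ Probab. \textbf{41} (2013) 3879--3909
\item R\'enyi, A.: On measures of entropy and information. Proc.\ 4th Berkeley
Symp.\ Math.\ Statist.\ Probab. \textbf{1} (1961) 547--561
\item Seleznjev, O., Thalheim, B.: Random databases with approximate record
matching. Methodol.\ Comput.\ Appl.\ Probab. \textbf{12} (2010) 63--89
\item Shao, Q.-M., Zhang, Z.-S.: Berry--Esseen bounds of normal and nonnormal
approximation for unbounded exchangeable pairs. Ann.\ Probab. \textbf{47} (2019)
61--108
\item Shao, Q.-M., Zhang, Z.-S.: Berry--Esseen bounds for functionals of independent
random variables. Stochastic Process.\ Appl. (2025)
\item Trauthwein, T., Yukich, J.E.: Second-order Poincar\'e inequalities and
localization on the Poisson space. arXiv:2605.23292 (2026)
\item Wang, Q., Lindsay, B.: Variance estimation of a general $U$-statistic with
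application to cross-validation. Statist.\ Sinica \textbf{24} (2014) 1117--1141
\end{list}

\end{document}
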